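\documentclass[notitlepage,leqno]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\pf}{\textit{Proof. }}
\newcommand{\epf}{\hfill$\square$\medskip}
\begin{document}

\title{How Much Value Can Collaborating Insurance Companies Lose?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ insurance companies with independent compound Poisson surplus
processes which must cover each other's deficits whenever they can. We compare
their optimal total expected discounted dividends with the sum of the stand-alone
values. For identical companies whose expected profit is positive and at least a
fraction $\vartheta$ of the premium, we show that the worst-case ratio, over all
continuous claim distributions, discount rates and initial surplus levels, equals
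$\max\{n^{-1/2},\vartheta^{1/3}\}$ up to explicit absolute constants. With
mixtures of two exponential distributions, a strict loss can occur already for
three identical companies, and for two arbitrarily similar ones. Identical
companies with exponential claims never lose.
\end{abstract}

\section{Introduction}

In the tradition of de Finetti \cite{dF}, an insurer is worth the largest expected
present value of the dividends it can pay before ruin. For a single compound
Poisson portfolio this control problem was solved by Gerber \cite{Ger}; see
Schmidli \cite{Sch} and Azcue and Muler \cite{AM} for modern accounts. Albrecher,
Azcue and Muler \cite{AAM} extended it to two companies which must pay each
other's deficit when they can afford it. They proved that, for equally weighted
dividends, this collaboration is better than a merger. They also gave one
numerical example, with identical companies and exponential claims, in which it is
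better than standing alone.

Related models have been studied from several directions. Ivanovs and Boxma
\cite{IB} treat survival probabilities under mutual deficit coverage, and Azcue
and Muler \cite{AM2} give a numerical scheme for dividend problems with $n$
companies. Diffusion models of collaboration appear in Gu et al.\ \cite{GSZ} and
Boonen et al.\ \cite{BDG}. Gerber and Shiu \cite{GS} give a sufficient condition
for a merger of two Brownian companies to be profitable, and Denuit et al.\
\cite{DFR} study the reduction of ruin probabilities by linear risk sharing. In
one-period models it is known that combining firms with limited liability can
destroy value, see Leland \cite{Lel} and Banal-Esta\~nol et al.\ \cite{BOW}.

In this paper we ask how much can be lost by signing the agreement of \cite{AAM}.
A loss is conceivable because bail-outs are compulsory: the group pays claims on
which a single company would have defaulted. The most favorable setting for
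pooling would seem to be that of $n$ independent, identical and profitable
companies. There the comparison with the merger in \cite{AAM} implies that the
group keeps at least the fraction $1/n$ of the stand-alone value. We know of no
better general bound, and of no earlier example of a loss in this setting.

We show that the worst-case fraction has the exact order $n^{-1/2}$, whereas for
the merger it is $1/n$. If expected profit must be at least a fraction $\vartheta$
of the premium, the order becomes $\max\{n^{-1/2},\vartheta^{1/3}\}$. The lower
bound holds for every continuous claim distribution and uses no knowledge of the
optimal strategies. We also show that a loss can occur for any $n\geq3$ identical
companies, and for two companies that are arbitrarily close to identical. For
identical companies with exponential claims we prove that there is never a loss,
which confirms the numerical finding of \cite{AAM}. We do not settle whether two
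exactly identical companies can lose for some other claim distribution.

Section \ref{s2} gives the model and the main theorem. Section \ref{s3} reduces
the comparison to inequalities in the total surplus, and Section \ref{s4}
estimates the stand-alone value. The two halves of the main theorem are proved in
Sections \ref{s5} and \ref{s6}. Section \ref{s7} treats small groups and Section
\ref{s8} exponential claims.

\section{Model}\label{s2}

There are $n\geq2$ companies. Company $i$ receives premium at rate $p_i$. Its
claims arrive with Poisson intensity $\lambda_i$ and have a continuous
distribution $F^i$ on $(0,\infty)$ with mean $\mu_i$, where $p_i>\lambda_i\mu_i$.
All arrival processes and claim sizes are independent. We write
$K_i=\lambda_i(1-F^i)$.

Let $A$ be the set of surviving companies, $\x=(x_i)_{i\in A}$ their non-negative
surplus levels, and $s=\sum_{i\in A}x_i$. Suppose that Company $i$ receives a
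claim $\alpha$.
\begin{itemize}
\item If $\alpha\leq x_i$, it pays the claim.
\item If $x_i<\alpha\leq s$, its surplus becomes zero and the others pay
$\alpha-x_i$. They divide this amount by a fixed measurable \emph{sharing rule}
which leaves no surplus negative.
\item If $\alpha>s$, Company $i$ is ruined. The others keep their surplus and
continue under the same agreement.
\end{itemize}
Our results hold for every sharing rule. As in \cite{AAM}, cumulative dividend
processes $L^i$ are admissible if they are non-decreasing, left continuous and
predictable, never pay more than the current surplus of Company $i$, and stop at
its ruin. For a discount rate $\delta>0$ let
\[
V_A(\x)=\sup_L E_{\x}\Big(\sum_{i\in A}\int_0^\infty e^{-\delta t}dL^i_t\Big).
\]
We write $V=V_{\{1,\dots,n\}}$, $v_i=V_{\{i\}}$ and $V_S(\x)=\sum_iv_i(x_i)$. For
$n=2$, $V$ and $V_S$ are twice the equally weighted functions of the same names in
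\cite{AAM}.

Paying a lump sum gives $V_A(\x+\mathbf h)\geq V_A(\x)+\sum_ih_i$ for
$\mathbf h\geq0$. Waiting gives
$V_A(\x)\geq e^{-(\delta+\sum_A\lambda_i)t}V_A((x_i+p_it)_{i\in A})$. Also
$s\leq V_A(\x)\leq s+\sum_Ap_i/\delta$. So $V_A$ is increasing and continuous, and
the Dynamic Programming Principle (DPP) follows as in \cite[Lemma 1.2]{AM}. We
only use that $V_A$ is at least the value of paying nothing up to a stopping time
and acting optimally afterwards.

When the companies are identical we drop the index $i$ and put $m=p-\lambda\mu>0$.
Their initial surplus levels may still differ. For $0\leq\vartheta<1$, let
$\rho_n(\vartheta)$ be the infimum of $V(\x)/V_S(\x)$ over all $\x$, all
$\delta>0$ and all groups of $n$ identical companies with $m/p\geq\vartheta$.
Letting $s\to\infty$ shows that $\rho_n(\vartheta)\leq1$.

\begin{theorem}\label{main}
For all $n\geq2$ and $0\leq\vartheta<1$,
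\[
\tfrac1{17}\max\{n^{-1/2},\vartheta^{1/3}\}\leq\rho_n(\vartheta)
\leq100\max\{n^{-1/2},\vartheta^{1/3}\}.
\]
The upper bound remains true if $F$ is restricted to mixtures of two exponential
distributions.
\end{theorem}

The constants are not optimized; see Remark \ref{six} for better ones when
$\vartheta=0$.

We recall the solution for one company with exponential claims (\cite{Ger},
\cite[Section 2.4]{Sch}). A barrier strategy at some level $b^*$ is optimal, $v$
is concave and continuously differentiable, and
\begin{equation}\label{bstar}
b^*>0\quad\text{if and only if}\quad\lambda p>(\lambda+\delta)^2\mu .
\end{equation}

\begin{remark}\label{merger}\rm
The argument of \cite[Remark 1]{AAM} shows that $V$ dominates the value of the
merged company. For identical companies, a time change identifies the latter with
the one-company value at surplus $s$ and discount rate $\delta/n$. Hence
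$V(\x)\geq v(s)\geq V_S(\x)/n$. For the merger itself the factor $1/n$ cannot be
improved. Indeed, take exponential claims, $\lambda=\mu=1$, $p=1+\delta/n$ and
$\x=0$. By \eqref{bstar} the merger is worth $np/(n+\delta)$, while
$V_S=np/(1+\delta)$. Now let $\delta\to0$.
\end{remark}

\section{Hamilton-Jacobi-Bellman inequalities}\label{s3}

Upper bounds will come from supersolutions which depend only on the total surplus.
Define
\[
\mathcal G_iw(z)=p_iw'(z)-\lambda_i\int_0^z\big(w(z)-w(z-\alpha)\big)dF^i(\alpha).
\]

\begin{lemma}\label{verif}
Let $w_\emptyset=0$. For $A\neq\emptyset$ let $w_A\geq0$ be continuously
differentiable on $[0,\infty)$ with $w_A'\geq1$. Suppose that for all $A$ and
$\x$,
\begin{equation}\label{super}
\sum_{i\in A}\Big(\mathcal G_iw_A(s)
+K_i(s)\big(w_{A\setminus i}(s-x_i)-w_A(s)\big)\Big)\leq\delta w_A(s).
\end{equation}
Then $V_A(\x)\leq w_A(s)$.
\end{lemma}

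\pf Take an admissible strategy, with set of survivors $A_t$ and total surplus
$S_t$. Transfers do not affect $S_t$. By the change of variables formula,
\eqref{super} and $w_A'\geq1$, the process
$e^{-\delta t}w_{A_t}(S_t)+\sum_i\int_0^te^{-\delta y}dL^i_y$ is a non-negative
local supermartingale. The result follows from Fatou's lemma.\epf

From here to the end of Section \ref{s6} the companies are identical. Let $U$ have
distribution $F$. For $q\geq0$ put
\[
k_q=q+K,\qquad r_q(z)=p-\int_0^zk_q=p-\lambda E(U\wedge z)-qz,\qquad
R_q(z)=\int_0^zr_q .
\]
For $q>0$ the function $r_q$ is convex and decreasing, with a unique zero $b_q$.
Moreover
\begin{equation}\label{bq}
qb_q\geq m,\qquad r_q(z)=\int_z^{b_q}k_q\geq q(b_q-z)\quad(0\leq z\leq b_q).
\end{equation}
We omit the subscript when $q=\delta$.

For a continuous non-decreasing $u\geq0$ on $[0,\infty)$, let $du$ be its
Stieltjes measure, including an atom $u(0)$ at zero. Write
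$(g*du)(z)=\int_{[0,z]}g(z-t)\,du(t)$. By Fubini's theorem,
\begin{equation}\label{fub}
\lambda u(z)-\lambda\int_0^zu(z-\alpha)dF(\alpha)=(K*du)(z),\qquad
(r_q*du)(z)=pu(z)-\int_0^zk_q*du .
\end{equation}
In particular, for one company \eqref{super} reads $pw'\leq k*dw$.

For lower bounds we take the worst allocation of a given total surplus. Let
$u_0=0$ and, for $1\leq j\leq n$,
\[
u_j(z)=\inf\Big\{V_A(\x):|A|\geq j,\ \sum_{i\in A}x_i=z\Big\}.
\]
Then $u_{j-1}\leq u_j$, $u_j(z+h)\geq u_j(z)+h$, $v\geq u_1$ and
$V(\x)\geq u_n(s)$. Put $\beta_j=\max\{b,jm/\delta\}$.

\begin{lemma}\label{star}
The function $u_j(z)/z$ is non-increasing on $(0,\beta_j]$.
\end{lemma}

\pf Let $j\geq1$ and $0<z<z'\leq\beta_j$. Start $l\geq j$ companies with total
surplus $z$. Pay no dividends until the time $\tau$ at which the total surplus $S$
reaches $z'$ or a company is ruined. If $S$ is sent to zero at the first ruin,
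then $e^{-\delta t}S_t$ has drift $e^{-\delta t}(l\,r_0(S_t)-\delta S_t)$ before
$\tau$. This is non-negative because $S_t\leq\beta_j$. Hence
$E(e^{-\delta\tau};S_\tau=z')\geq z/z'$, and the DPP gives
$u_j(z)\geq(z/z')u_j(z')$.\epf

\begin{proposition}\label{hjb}
For $1\leq j\leq n$, $u_j$ is Lipschitz on $[0,\beta_{j-1}]$. For every $q>0$,
almost everywhere on this interval,
\begin{equation}\label{ineq}
(r_q*du_j)'\leq\Big(\frac\delta j-q\Big)u_j-\Big(1-\frac1j\Big)Ku_{j-1}.
\end{equation}
\end{proposition}

\pf If $l\geq j$ companies have surplus levels $y_i$ with sum $z\leq\beta_{j-1}$,
Lemma \ref{star} gives $\sum_iu_{j-1}(z-y_i)\geq(l-1)u_{j-1}(z)$. Now let $|A|=l$
and $s+h\leq\beta_{j-1}$. Pay nothing until the first claim or time $h/(lp)$,
whichever comes first. The DPP and the substitution $z=s+lpt$ give
\begin{align*}
V_A(\x)\geq{}&e^{-(\lambda+\delta/l)h/p}u_j(s+h)\\
&+\frac1p\int_s^{s+h}e^{-(\lambda+\delta/l)(z-s)/p}
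\Big(\lambda\int_0^zu_j(z-\alpha)dF(\alpha)
+\big(1-\tfrac1l\big)K(z)u_{j-1}(z)\Big)dz .
\end{align*}
The right side increases with $l$. So we may replace $l$ by $j$, and then the left
side by $u_j(s)$. The first term yields the Lipschitz property. Letting $h\to0$
and using \eqref{fub}, we get
\[
pu_j'-K*du_j\leq(\delta/j)u_j-(1-1/j)Ku_{j-1}\quad\text{a.e.}
\]
By \eqref{fub} again, this is \eqref{ineq}.\epf

\section{The stand-alone value}\label{s4}

We now bound $v$ in terms of $R$. The last step of the proof is the classical
truncation estimate for renewal functions, see Erickson \cite{Eri}.

\begin{proposition}\label{alone}
For $z\geq0$ and $0<x\leq b$,
\[
v(z)\leq z+b\qquad\text{and}\qquad v(z)\leq2\,\frac{R(b)}{R(x)}\,(z+x).
\]
\end{proposition}

\pf For $w(z)=z+b$ we have $pw'-k*dw=r-bk\leq0$, because $k$ is non-increasing. So
the first bound follows from Lemma \ref{verif}. It implies the second one for
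$z\geq b$.

Let $W$ be the scale function, given by
\begin{equation}\label{W}
dW=\frac1p\sum_{i\geq0}(k/p)^{*i},
\end{equation}
where the term $i=0$ is the unit mass at zero. Then $W$ is continuously
differentiable and $pW'=k*dW$, so $r*dW=1$ by \eqref{fub}. Since
$pW'\geq\delta W$, the function $W'$ tends to infinity. It therefore attains its
minimum $c>0$ at some point $z_0$.

The measure $\nu=dW-c\,dt$ is positive and has an atom at zero. It satisfies
\[
(k*\nu)(z_0)=c\,r(z_0),\qquad (r*\nu)(z_0)=1-cR(z_0).
\]
The first identity shows that $z_0<b$. For $0\leq y\leq z_0$,
\[
r(y)\leq r(z_0)+z_0k(y)\leq k(y)\Big(\frac{r(z_0)}{k(z_0)}+z_0\Big).
\]
Therefore
\[
\frac1c\leq R(z_0)+z_0r(z_0)+\frac{r(z_0)^2}{k(z_0)}\leq2R(b).
\]
The last step uses $z_0r(z_0)\leq R(z_0)$ and
$R(b)-R(z_0)\geq r(z_0)^2/(2k(z_0))$. The latter holds because $r$ lies above its
tangent at $z_0$. Lemma \ref{verif}, applied to $W/c$, now gives $v\leq2R(b)W$.

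Finally, $k/p$ is a probability density on $[0,b]$ with tail $r/p$. For $z\leq b$,
$pW(z)$ is the expected number of independent steps with this density needed to
exceed $z$. Truncating the steps at $x$ can only increase that number. The
truncated steps have mean $R(x)/p$, so Wald's identity gives
$W(z)\leq(z+x)/R(x)$.\epf

\section{The lower bound}\label{s5}

We iterate \eqref{ineq} over the number of surviving companies. The next lemma
makes the resulting sums telescope.

\begin{lemma}\label{key}
Let $q>0$, $0\leq y\leq b_q$, and let $u\geq0$ be continuous and non-decreasing.
Then
\[
\int_y^{b_q}r_q\cdot(r_q*du)\leq\int_y^{b_q}R_qk_qu .
\]
\end{lemma}

\pf We drop the subscript $q$. Both sides are linear in $du$, so it suffices to
consider a unit mass at $t\in[0,b]$. Put $a=\max\{t,y\}$. Since $r$ is decreasing
and non-negative on $[0,b]$,
\begin{align*}
\int_a^br(z)r(z-t)dz&\leq\int_a^br^2+r(a)\int_a^b\big(r(z-a)-r(z)\big)dz\\
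&=\int_a^br^2+r(a)\big(R(b-a)-R(b)+R(a)\big)\\
&\leq\int_a^br^2+r(a)R(a).
\end{align*}
Integration by parts shows that the last expression equals $\int_a^bRk$.\epf

Fix $0<x<b$ and put
\[
\sigma=R(x)/x,\qquad\Lambda=R(b)/R(x)>1 .
\]
The concavity of $R$ and \eqref{bq} give $\sigma\geq R(b)/b\geq\delta b/2$. Hence
\begin{equation}\label{sig}
m\leq\delta b\leq2\sigma,\qquad x\Lambda=R(b)/\sigma\leq b .
\end{equation}

\begin{proposition}\label{first}
We have $u_1(x)\geq x\Lambda$. With $N=\min\{n,2p/\sigma\}$,
\[
u_n(x)\geq\frac{nx\Lambda^2}{N+2\Lambda}.
\]
\end{proposition}

\pf For $0\leq y\leq b$ define
\[
C_j=r*du_j,\qquad T_j(y)=\int_y^bku_j,\qquad
J_j(y)=\int_y^brT_j=\int_y^b(R-R(y))ku_j .
\]
Taking $q=\delta$ in \eqref{ineq} and using $u_j\geq u_{j-1}$, we get
$C_j'\leq-(1-1/j)ku_{j-1}$ on $[0,b]$. Also $C_j(b)\geq R(b)$, because
$u_j'\geq1$. Thus $C_j$ is non-increasing and
\begin{equation}\label{C}
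C_j\geq R(b)+(1-1/j)T_{j-1}\quad\text{on }[0,b].
\end{equation}
Moreover $xC_j(x)\leq\int_0^xC_j=(R*du_j)(x)\leq R(x)u_j(x)$, that is,
\begin{equation}\label{Cu}
C_j(x)\leq\sigma u_j(x).
\end{equation}
For $j=1$, \eqref{C} and \eqref{Cu} give $u_1(x)\geq x\Lambda$.

Multiply \eqref{C} by $r$, integrate over $[y,b]$ and apply Lemma \ref{key}:
\[
J_j(y)+R(y)T_j(y)\geq R(b)(R(b)-R(y))+(1-1/j)J_{j-1}(y).
\]
Multiply this by $j$ and sum over $1\leq j\leq n-1$. Since $T_j\leq T_{n-1}$, we
obtain
\begin{equation}\label{tel}
2J_{n-1}(y)+nR(y)T_{n-1}(y)\geq nR(b)(R(b)-R(y)).
\end{equation}

First take $y=x$. Since $J_{n-1}(x)\leq(R(b)-R(x))T_{n-1}(x)$, we get
$T_{n-1}(x)\geq R(b)\,n(\Lambda-1)/(n+2\Lambda-2)$. By \eqref{C} and \eqref{Cu},
\[
u_n(x)\geq x\Lambda\,\frac{n\Lambda+\Lambda-1}{n+2\Lambda-2}
\geq\frac{nx\Lambda^2}{n+2\Lambda}.
\]

Next take $y=0$, which gives $J_{n-1}(0)\geq nR(b)^2/2$. Splitting the integral at
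$x$ shows that $J_{n-1}(0)\leq R(x)T_{n-1}(0)+R(b)T_{n-1}(x)$. So \eqref{C} yields
\[
R(x)C_n(0)+R(b)C_n(x)\geq R(b)^2+(1-1/n)J_{n-1}(0)\geq nR(b)^2/2 .
\]
We have $C_n(0)=pu_n(0)\leq pu_n(x)$. Together with \eqref{Cu}, this gives
$u_n(x)\geq nx\Lambda^2/(2p/\sigma+2\Lambda)$.\epf

The exponent $1/3$ requires a second estimate, which uses the whole surplus $nx$
of the group.

\begin{proposition}\label{second}
We have
\[
\frac{mnx}2\leq u_n(nx)\Big(\frac{48\sigma^2}{mn}+2\delta x\Big).
\]
\end{proposition}

\pf Write $s=nx$ and $\bar u=u_n(s)$. If $s>nm/(3\delta)$, the claim follows from
$\bar u\geq s$. Otherwise $s\leq\beta_{j-1}$ for all $j>n/2$, because
$\lfloor n/2\rfloor\geq n/3$.

Choose $q=r_0(s)/s$, so that $b_q=s$. For $n/2<j\leq n$, \eqref{ineq} implies
\[
(r_q*du_j)'\leq-k_qu_{j-1}+\frac2n(\delta+K)\bar u\quad\text{a.e. on }[0,s].
\]
Let $\Delta=R_q(s)-R_q(x)$ and $I_j=\int_x^s(R_q-R_q(x))k_qu_j$. Multiply the last
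inequality by $R_q-R_q(x)$ and integrate by parts over $[x,s]$. Using
$(r_q*du_j)(s)\geq R_q(s)$, Lemma \ref{key} and $\int_x^sk_q=r_q(x)$, we find
\[
\Delta R_q(s)\leq I_j-I_{j-1}+R_q(x)r_q(x)\bar u
+\frac2n\Delta\big(\delta s+r_q(x)\big)\bar u .
\]
Average over these values of $j$, of which there are at least $n/2$. Since
$0\leq I_j\leq\Delta r_q(x)\bar u$,
\[
R_q(s)\leq\bar u\Big(\frac{R_q(x)r_q(x)}\Delta+\frac{4r_q(x)}n+2\delta x\Big).
\]
By \eqref{bq}, $R_q(s)\geq ms/2$ and $\Delta\geq q(s-x)^2/2\geq ms/8$. By
\eqref{sig},
\[
r_q(x)\leq R_q(x)/x\leq\sigma+\delta x/2\leq2\sigma .
\]
So the bracket is at most $32\sigma^2/(mn)+8\sigma/n+2\delta x$. It remains to use
$m\leq2\sigma$.\epf

\textit{Proof of the lower bound in Theorem \ref{main}.} By continuity we may
assume $s>0$. Put $x=s/n$. If $x\geq b$, Proposition \ref{alone} gives
$V_S\leq2s\leq2V$. If $x<b$, it gives $V_S\leq4\Lambda s$, so that
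\[
V(\x)/V_S(\x)\geq Y/4,\qquad\text{where }Y=u_n(s)/(\Lambda s).
\]
If $Y>1/4$ we are done, so assume $Y\leq1/4$.

From $u_n(s)\geq s$ we get $Y\Lambda\geq1$. Proposition \ref{first} gives
$Y\geq\Lambda/(N+2\Lambda)$, hence $\Lambda\leq2YN$. Thus $2Y^2N\geq1$, and we
obtain
\begin{equation}\label{three}
Y\geq(2n)^{-1/2},\qquad\sigma\leq4pY^2,\qquad\Lambda\leq2Yn .
\end{equation}
Put $g=Y\sigma/m$. By Proposition \ref{second}, \eqref{sig} and \eqref{three},
\[
1\leq\frac{96\sigma^2Y\Lambda}{m^2n}+\frac{4\delta x\Lambda Y}m\leq192g^2+8g .
\]
Hence $1/19<g\leq4Y^3p/m$. So $Y^3\geq\vartheta/76$, and
$Y/4\geq\vartheta^{1/3}/17$. Together with the first inequality in \eqref{three},
this proves the bound.\epf

\begin{remark}\rm
The gain from collaboration is unbounded, even for two identical companies. By
\eqref{C} and the bound on $u_1$,
\[
pV(0,0)\geq C_2(0)\geq\frac{R(b)}2\int_0^b\frac{zK(z)}{R(z)}\,dz .
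\]
Letting $x\to0$ in Proposition \ref{alone} gives $pV_S(0,0)\leq4R(b)$. Take Pareto
claims with $K(z)=(1+z)^{-3/2}$, and $p=2+\delta$. As $\delta\to0$ we have
$b\to\infty$ and $R(z)\leq4\sqrt{1+z}$. So $V(0,0)/V_S(0,0)\to\infty$.
\end{remark}

\section{The upper bound}\label{s6}

We combine claims of mean $1$ with very frequent claims of small mean $\eta$:
\begin{equation}\label{mix}
K(z)=e^{-z}+\varepsilon\kappa_\eta(z),\qquad
\kappa_\eta(z)=\eta^{-2}e^{-z/\eta},\qquad p=1+\varepsilon/\eta+m .
\end{equation}
Informally, the mechanism is as follows. A single company protects itself from the
small claims with little capital, and typically defaults on a large one. The group
must pay every large claim it can afford. Eventually such a payment leaves it with
almost nothing, and the small claims then ruin many members in quick succession.

Here $\mathcal G=G_1+\varepsilon G_\eta+m\,d/dz$, where
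\[
G_\eta f(z)=\eta^{-1}f'(z)
-\eta^{-3}\int_0^z\big(f(z)-f(z-\alpha)\big)e^{-\alpha/\eta}d\alpha .
\]
Let $e_\gamma(z)=1-e^{-\gamma z}$. Direct integration gives, for all $\eta>0$ and
$\gamma\neq1/\eta$,
\begin{equation}\label{table}
\begin{aligned}
G_\eta z&=\kappa_\eta(z)(z+\eta),\\
G_\eta e_{1/\eta}&=\kappa_\eta(z)\big(2-z/\eta-e^{-z/\eta}\big),\\
G_\eta e_\gamma&=-\frac{\gamma^2e^{-\gamma z}}{1-\gamma\eta}
+\kappa_\eta(z)\Big(\frac1{1-\gamma\eta}-e^{-\gamma z}\Big).
\end{aligned}
\end{equation}

\textit{Proof of the upper bound in Theorem \ref{main}.} Let
$\omega=\max\{n^{-1/2},\vartheta^{1/3}\}$. Since $V/V_S\to1$ as $s\to\infty$, we
may assume $\omega<1/100$. In \eqref{mix} take
\[
\varepsilon=5\omega/4,\qquad\eta=\omega^3/2,\qquad m=3\omega,
\]
and let $\delta=1$ and $\theta=1/\omega$. Then $p\leq3\omega^{-2}$, so
$m/p\geq\omega^3\geq\vartheta$. Also $\theta/(\theta-1)+m\leq\varepsilon\theta$
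and $(1+m)\eta\leq\varepsilon$.

If $\gamma\eta\leq1/2$, the last bracket in \eqref{table} is at most
$\gamma(z+2\eta)$. For increasing $f$ we have $G_1f\leq f'$. These facts give
\begin{align*}
\mathcal Gz&\leq(1+z)e^{-z}+m+\varepsilon\kappa_\eta(z)(z+2\eta),\\
\mathcal Ge_1&\leq(2-z)e^{-z}+m+\varepsilon\kappa_\eta(z)(z+2\eta),\\
\mathcal Ge_\theta&\leq-e^{-z}/\theta+\varepsilon\kappa_\eta(z)\,\theta(z+2\eta),\\
\mathcal Ge_{1/\eta}&\leq\varepsilon\kappa_\eta(z)(3-z/\eta).
\end{align*}
Put $c=2+3\theta^2$ and $f=z+e_1+3\theta e_\theta+c\eta\,e_{1/\eta}$. Adding the
four inequalities with these weights,
\[
\mathcal Gf\leq2m+5c\eta\,\varepsilon\kappa_\eta\leq8\omega(\delta+K).
\]
Since $f(0)=0$ and $f'\geq1$, the functions $w_A=f+8\omega|A|$, $A\neq\emptyset$,
satisfy \eqref{super}. Using $n\geq\omega^{-2}$, we get
\[
V(\x)\leq s+1+3\theta+c\eta+8n\omega\leq s+12n\omega .
\]

On the other hand, $r(z)=m+e^{-z}+(\varepsilon/\eta)e^{-z/\eta}-z$. So $b>1/2$ and
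$R(b)\geq1-e^{-1/2}-1/8>1/4$. For $x=4\omega$ we have
$R(x)\leq(1+m)x+\varepsilon\leq6\omega$. Proposition \ref{first} gives
$v(x)\geq xR(b)/R(x)\geq1/6$. At $\x=(x,\dots,x)$ we conclude that
$V/V_S\leq96\omega$.\epf

\section{Small groups}\label{s7}

To detect losses in small groups we need more accurate supersolutions. Let Company
$i$ be given by \eqref{mix}, with its own parameter $\varepsilon_i>0$, a common
$\eta$, and $m=\delta^2$. Let $\varepsilon_A$ be the average of the
$\varepsilon_i$ over $A$. Define $\Gamma_\emptyset=0$ and, recursively,
\begin{equation}\label{Gamma}
\Gamma_A=\frac{3-2/|A|+M_A}{1+\varepsilon_A},\qquad
M_A=\frac1{|A|}\sum_{i\in A}\Gamma_{A\setminus i}.
\end{equation}

\begin{proposition}\label{fine}
Fix the $\varepsilon_i$ and $\x$, and put $g_i=1/(1+\varepsilon_i)$. Then
\begin{align*}
\limsup_{\eta\to0}\limsup_{\delta\to0}V_A(\x)&\leq s+\Gamma_A,\\
\liminf_{\eta\to0}\liminf_{\delta\to0}v_i(x_i)&\geq
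x_i+g_i\big(1-e^{-(1+1/\varepsilon_i)x_i}\big).
\end{align*}
\end{proposition}

\pf For $A\neq\emptyset$ write $\tau=1-1/|A|$ and $\theta=1+1/\varepsilon_A$.
Define $f_\emptyset=0$ and
\[
f_A=z+\tau e_1+(\Gamma_A-\tau)e_\theta .
\]
We have $\theta>1$ and
$\tau+(\Gamma_A-\tau)\theta=(1+\tau+M_A)/\varepsilon_A>0$. So $f_A'\geq1$, and
$f_A(z)-z$ increases from $0$ to $\Gamma_A$. From \eqref{table} and
\eqref{Gamma},
\begin{align*}
G_1f_A+\varepsilon_Af_A''&=e^{-z}\big(f_A(z)-\tau z-M_A\big),\\
G_\eta f_A&\leq f_A''+C\eta e^{-z}+C\kappa_\eta(z)(z+\eta)
\end{align*}
for small $\eta$. Here and below, $C$ depends only on $n$ and the $\varepsilon_i$.

The numbers $f_{A\setminus i}(s-x_i)$ are at most $Cs$, and their average over
$i\in A$ is at most $\tau s+M_A$. Fix $a>0$ and put $w_A=f_A+a|A|$. The left side
of \eqref{super}, divided by $|A|$, is then at most
\[
(C\eta-a)e^{-s}+\varepsilon_A\kappa_\eta(s)\big(C(s+\eta)-a\big)+C\delta^2 .
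\]
Suppose that $C\eta\leq a/2$. The middle term is non-positive for $s\leq a/(2C)$.
For all larger $s$ it is at most $ae^{-s}/2$, once $\eta$ is small enough. So
\eqref{super} holds for small $\eta$ and $\delta\leq a/C$. Since $a$ is arbitrary,
Lemma \ref{verif} proves the first claim.

For the second claim we drop the index $i$. The barrier strategy at level
$B\geq x$ has value $W(x)/W'(B)$, see \cite[Proposition 1]{APP}. As $\delta\to0$,
the series \eqref{W} shows that $W$ and $W'$ converge locally uniformly to their
counterparts $W_0$ and $W_0'$ for $\delta=m=0$. The Laplace transform of $dW_0$ at
$\gamma$ is
\[
\Big(\frac\gamma{1+\gamma}+\frac{\varepsilon\gamma}{1+\eta\gamma}\Big)^{-1}.
\]
With $\xi=(1+\varepsilon)/(\varepsilon+\eta)$, partial fractions give
\[
(1+\varepsilon)W_0(x)=x+\eta\xi+(1-1/\xi)(1-\eta\xi)(1-e^{-\xi x}).
\]
Let $B\to\infty$, so that $(1+\varepsilon)W_0'(B)\to1$, and then let
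$\eta\to0$.\epf

\begin{theorem}\label{small}
Each of the following occurs for suitable $\delta>0$ and $\x$, with positive
safety loadings and claim distributions that are mixtures of two exponentials.
\begin{enumerate}
\item[(a)] For any given $n\geq3$, a group of $n$ identical companies has
$V(\x)<V_S(\x)$.
\item[(b)] For any given $\zeta>0$, two companies with
$p_1\leq p_2\leq(1+\zeta)p_1$ and
$\lambda_1dF^1\leq\lambda_2dF^2\leq(1+\zeta)\lambda_1dF^1$ have $V(\x)<V_S(\x)$.
\item[(c)] For any given $\zeta>0$, two different companies have
$V(\x)<\zeta V_S(\x)$.
\end{enumerate}
\end{theorem}

\pf By Proposition \ref{fine} with large $x_i$, it suffices in (a) and (b) to
arrange $\Gamma_{\{1,\dots,n\}}<\sum_ig_i$.

(a) If all $\varepsilon_i$ equal $\varepsilon$, induction in \eqref{Gamma} gives
$\Gamma_A\leq(3-2/|A|)/\varepsilon$. Take $\varepsilon=4$, and note that
$(3-2/n)/4<n/5$ for $n\geq3$.

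(b) For two companies, \eqref{Gamma} gives
\[
\Gamma_{\{1,2\}}=\frac{(4+g_1+g_2)g_1g_2}{g_1+g_2}.
\]
This is less than $g_1+g_2$ exactly when $(g_1-g_2)^2>g_1g_2(g_1+g_2)$. That
condition holds for $\varepsilon_2=(1+\zeta)\varepsilon_1$ and $\varepsilon_1$
large.

(c) Take $\x=(\sqrt{\varepsilon_1},0)$, and let $\varepsilon_1\to0$ and
$\varepsilon_2\to\infty$. The upper bound for $V$ is at most
$\sqrt{\varepsilon_1}+6g_2$, which tends to $0$. The lower bound for $v_1$ tends
to $1$.\epf

Part (c) shows that the lower bound in Theorem \ref{main} has no analogue for
arbitrary companies.

\begin{remark}\label{six}\rm
For $\vartheta=0$ we have $1/(6\sqrt n)\leq\rho_n(0)\leq6/\sqrt n$. The proof in
Section \ref{s5} gives $\rho_n(0)\geq\min\{1/16,1/(4\sqrt{2n})\}$, which suffices
for $n\geq8$. Remark \ref{merger} covers smaller $n$. For the upper bound we may
assume $n>3$. Take $\theta=\sqrt{n/3}$, $\varepsilon_i=1/(\theta-1)$ and
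$x_i=1/\theta$ in Proposition \ref{fine}. The limiting ratio is at most
$(n/\theta+3\theta)/(n(1-e^{-1}))<6/\sqrt n$.
\end{remark}

\section{Exponential claims}\label{s8}

The second exponential component in Theorem \ref{small}(a) cannot be dispensed
with.

\begin{theorem}\label{exp}
For any $n\geq2$ identical companies with exponential claims, $V(\x)\geq V_S(\x)$
for all $\x$. The inequality is strict if $\lambda p>(\lambda+\delta)^2\mu$.
\end{theorem}

\pf Let every surviving company follow its stand-alone barrier strategy. If
$b^*=0$, no transfer ever takes place and this strategy has value $V_S$.

Let $b^*>0$. On $[0,b^*]$ we have $pv'=k*dv$. By concavity and \eqref{bstar},
\[
v'\leq v'(0)=(\lambda+\delta)v(0)/p\leq v(0)/\mu .
\]
With $X^i$ the controlled surplus of Company $i$, consider
\[
Z_t=e^{-\delta t}\sum_{i\in A_t}v(X^i_t)+\sum_i\int_0^te^{-\delta y}dL^i_y .
\]
Without the agreement $Z$ would be a martingale. Compared with ruin of the company
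concerned, covering a deficit $y$ changes $\sum_iv(X^i)$ by at least
$v(0)(1-y/\mu)$, whatever the sharing rule. So the drift of $Z$ in state $(A,\x)$
is at least $e^{-\delta t}$ times
\[
\sum_{i\in A}\lambda v(0)\int_0^{s-x_i}\Big(1-\frac y\mu\Big)
e^{-(x_i+y)/\mu}\frac{dy}\mu
=\lambda v(0)(|A|-1)\frac s\mu e^{-s/\mu}.
\]
This is non-negative, and it is positive between time zero and the first claim.
The surplus levels are bounded, so letting $t\to\infty$ gives
$V(\x)\geq\lim E(Z_t)>V_S(\x)$.\epf

The parameters of the numerical example in \cite[Section 9]{AAM} are $p=1$,
$\lambda=20/9$, $\mu=1/3$ and $\delta=0.1$. They satisfy the condition for strict
inequality. For two identical companies with a general claim distribution, Remark
\ref{merger} gives $1/2\leq\rho_2(0)\leq1$, and we leave open whether
$\rho_2(0)=1$.

\end{document}
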